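\documentclass[aps,prl,reprint,onecolumn,amsmath,amssymb]{revtex4-1}

\newcommand{\eq}{{\mathrm{eq}}}
\newcommand{\ext}{{\mathrm{ext}}}
\newcommand{\fb}{{\mathrm{fb}}}
\newcommand{\taud}{{\tau_{\mathrm d}}}
\newcommand{\tausone}{{\tau_{\mathrm s1}}}
\newcommand{\taustwo}{{\tau_{\mathrm s2}}}
\newcommand{\re}{\operatorname{Re}}
\newtheorem{theorem}{Theorem}

\begin{document}

\title{Does the Inter-Event Density Determine the Stability of the
Asynchronous State?}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We ask whether the stationary inter-event density of a white-noise driven
integrate-and-fire oscillator with unknown drift determines the linear
stability of the asynchronous state of a network. At a single input it does
not. For every mean input and noise strength we give explicit smooth
oscillators with exactly the inter-event density of the leaky one. For every
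sufficiently strong inhibition with exponential decay, the leaky network is
stable, while a network of suitably chosen twins has an oscillatory
instability. This persists for short rise times, short delays and weak
depression. In contrast, the densities on an arbitrarily short interval of
constant inputs determine the noise strength and the entire drift, provided
that far below the reset the drift is monotone and tends to $+\infty$. They
then determine the network dynamics for static and depressing couplings
alike. If the drift is also affine there and the noise is known, the mean
rates suffice. A reflecting barrier at the reset destroys this uniqueness. We
give two such oscillators whose densities agree at all inputs and noise
strengths, but whose networks differ in stability for suprathreshold input,
weak noise and strong inhibition.
\end{abstract}

\maketitle

A noisy oscillator that is reset after each pulse produces, under constant
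input, a renewal process. All statistics of its pulse train are then contained
in one function, the inter-event density. This density fixes the relaxation
spectrum of an uncoupled population and has been used to build reduced rate
equations \cite{pietras,rosetta}. Farkhooi and van Vreeswijk \cite{fv} showed
that for leaky oscillators a renewal calculation also gives the asynchronous
state of a network and its stability \cite{avv,bh}, even when the couplings
depress. A rigorous stability criterion for a related model with escape noise
was obtained recently \cite{cls}. These stability calculations start from a
known voltage equation. It is natural to ask whether that knowledge is needed,
or whether the stationary renewal statistics already decide the matter.

Earlier work gives partial information. Within the perfect, leaky or quadratic
model, the rate and the coefficient of variation determine the input
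\cite{vl1}, and the responses of these models have been compared with those two
numbers matched \cite{vl2}. For an unknown drift, Bal and Chou \cite{bal}
proved that one exit-time distribution determines the drift if it is already
known on a suitable part of the domain. Without such knowledge non-uniqueness is
to be expected, in view of the three-spectra inverse problem \cite{three}. Fok
and Chou \cite{fok} found numerically that distributions measured under
several conditions improve the reconstruction. We know of no uniqueness theorem
for constant inputs and a drift that is nowhere known, and of no example in
which identical densities lead to opposite stability.

In this letter we give both. We first construct twins of the leaky oscillator
that share its density at a given input, but destabilize under strong
inhibition. We then prove that densities on an interval of inputs determine the
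oscillator, if its drift is confining and monotone far below the reset.
Finally we show that the latter result fails when the voltage cannot fall below
the reset. Routine estimates are collected in the supplementary material at the
end.

We use the all-to-all network of Ref.~\cite{fv} in the limit $N\to\infty$, with
a general drift $f\in C^1(-\infty,1]$. In units of the membrane time constant,
\begin{equation}
\frac{d}{dt}x_i=f(x_i)+\mu_\ext+\mu_\fb(t)+\sigma\eta_i(t),
\qquad D=\sigma^2/2>0,
\end{equation}
where the $\eta_i$ are independent white noises. At $x_i=1$ a pulse is emitted
and $x_i$ is reset to $0$. We call $f$ \textit{confining} if $f(x)\to+\infty$
as $x\to-\infty$, and \textit{admissible} if in addition it is non-increasing
on some half-line $(-\infty,x_0]$. The leaky drift $f=-x$ is admissible, as are
the quadratic and exponential drifts. Each oscillator carries a release factor
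$p_i$, which relaxes to $1$ at rate $a=1/\tau_D$ and is multiplied by $1-u$ at
each of its events. The feedback obeys
\begin{equation}
\Big(1+\tausone\frac{d}{dt}\Big)\Big(1+\taustwo\frac{d}{dt}\Big)\mu_\fb(t)
=gR(t-\taud),\qquad R(t)=\frac1N\sum_{i,j}p_i(t^-)\,\delta(t-t_{i,j}),
\end{equation}
with $\tausone>0$. The factor $u$ in the release rate of Ref.~\cite{fv} has been
absorbed into $g$, so that $u=0$ gives static couplings. We call the couplings
\textit{simple} if $u=\taustwo=\taud=0$.

To describe the \textit{inter-event density} at a constant total input $\mu$,
let $f$ be confining and put
\[
b=f+\mu,\qquad w(x)=\exp\Big(\frac1D\int_0^x b\Big),\qquad
L=D\partial_x^2+b\,\partial_x=\frac Dw\,\partial_x\,w\,\partial_x .
\]
Let $T$ be the time to reach threshold from $x$, and
$\psi_\lambda(x)=\langle e^{-\lambda T}\rangle_x$ for $\re\lambda\ge0$. The
Laplace transform of the density $\Pr_\eq$ is $P(\lambda)=\psi_\lambda(0)$, and
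the rate is $r=-1/P'(0)$. By the strong Markov property $|\psi_\lambda|$ is
non-decreasing in $x$. We use three further standard facts, justified in S1 and
S2. First, $\psi_\lambda$ is the only solution of $L\psi=\lambda\psi$,
$\psi(1)=1$, in $L^2(w\,dx)$. Second,
\begin{equation}
Dw\psi_\lambda'=\lambda\int_{-\infty}^x w\psi_\lambda .
\label{flux}
\end{equation}
Third, as $|\lambda|\to\infty$ in $\re\lambda\ge0$, with $k=\sqrt{\lambda/D}$
and uniformly for $t=1-x\in[0,1]$,
\begin{equation}
\psi_\lambda'/\psi_\lambda=k+O(1),\qquad \psi_\lambda=e^{-kt}\,[1+O(t)].
\label{wkb}
\end{equation}
Note that $\re k\ge|k|/\sqrt2$, so that $P$ is exponentially small in $|k|$.

In the \textit{asynchronous state} the voltage density is
\begin{equation}
\rho(x)=\frac rD\,w(x)S(x),\qquad S(x)=\int_{\max(x,0)}^1\frac{dy}{w(y)} .
\label{rho}
\end{equation}
Self-consistency reads $\mu=\mu_\ext+gR_\eq$, where
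$R_\eq=r[1-P(a)]/[1-(1-u)P(a)]$ \cite{romani}. We treat $\mu$ as the parameter
and adjust $\mu_\ext$ when the couplings are changed. Two oscillators with the
same density at $\mu$ need the same $\mu_\ext$, and in the asynchronous state
their trains of events and releases have the same law.

For the \textit{stability} of this state, add $\mu_1e^{\lambda t}$ to the input
and integrate the Fokker-Planck equation against $\psi_\lambda$:
\begin{equation}
\frac{d}{dt}\int\rho\psi_\lambda=\lambda\int\rho\psi_\lambda
+\mu_1e^{\lambda t}\int\rho\psi_\lambda'-r(t)\,[1-P(\lambda)].
\label{test}
\end{equation}
To first order in $\mu_1$ the left side cancels the first term on the right.
The rate is therefore modulated by $\chi(\lambda)\mu_1e^{\lambda t}$, where
\begin{equation}
\chi(\lambda)=\frac{1}{1-P(\lambda)}\int_{-\infty}^1\rho\,\psi_\lambda'\,dx .
\label{chi}
\end{equation}
By Eqn.~(\ref{flux}), and since $|P(\lambda)|<1$ for $\lambda\ne0$, the function
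$\chi$ is continuous in $\re\lambda\ge0$ and analytic in the interior, with
$\chi(0)>0$. To include depression, let $n(x)$ be the voltage density weighted
by $1-p$. It decays at rate $a$, leaves at threshold with flux $r-R$, and
re-enters at the reset with flux $r-(1-u)R$. The same calculation with
$\psi_{\lambda+a}$ gives the response of $R$,
\begin{equation}
\chi_R(\lambda)=\frac{[1-P(\lambda+a)]\chi(\lambda)-\int n\,\psi_{\lambda+a}'}
{1-(1-u)P(\lambda+a)} ,
\label{chiR}
\end{equation}
where the stationary $n$ satisfies $0\le n\le\rho$ and $\int n=uR_\eq/a$. The
eigenvalue equation is
\begin{equation}
g\chi_R(\lambda)=e^{\lambda\taud}(1+\lambda\tausone)(1+\lambda\taustwo).
\label{eig}
\end{equation}
For simple couplings it reduces to $g\chi=1+\lambda\tausone$. Throughout,
stability is meant in the linear sense of Ref.~\cite{fv}. The state is
\textit{stable} if Eqn.~(\ref{eig}) has no root with $\re\lambda\ge0$. It has an
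\textit{oscillatory instability} if there is a non-real root with
$\re\lambda>0$.

We now construct \textit{twins of the leaky oscillator}, by adapting the double
commutation method of inverse spectral theory \cite{gt}. Fix $\mu$ and $\sigma$,
and let $w$, $L$ and $\psi_\lambda$ refer to $f=-x$. Let $\phi$ be the lowest
Dirichlet mode between reset and threshold,
\[
L\phi=-E\phi,\qquad \phi(0)=\phi(1)=0,\qquad E>0,
\]
continued to $x<0$ as a solution of this equation. For $\epsilon>0$ define
\begin{equation}
A=\epsilon+\int_x^1w\phi^2,\qquad B=\epsilon+\frac DE\int_x^1w\phi'^2,\qquad
h=\frac BA,\qquad f_\epsilon(x)=-x+2D\frac{h'}{h}.
\label{twin}
\end{equation}

\begin{theorem}
Fix $\mu\in\mathbb R$ and $\sigma,\tausone,\tau_D>0$.

(a) For every $\epsilon>0$ the drift $f_\epsilon$ is smooth and admissible, and
$f_\epsilon=-x+O(1/|x|)$ as $x\to-\infty$. At input $\mu$ and noise $\sigma$ its
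inter-event density equals that of the leaky oscillator.

(b) There is $G>0$ such that the following holds for every $g<-G$ and all
sufficiently small $\epsilon$, depending on $g$. With simple couplings, the
asynchronous state at input $\mu$ is stable for the leaky network and has an
oscillatory instability for the network with drift $f_\epsilon$. For such $g$
and $\epsilon$, both conclusions persist for sufficiently small $u$, $\taustwo$
and $\taud$.
\end{theorem}

Quantities of the twin carry a tilde. The functions $A-B$ and $(D/E)w\phi\phi'$
have the same derivative and vanish at $x=1$. Hence
\begin{equation}
h=1-\frac{Dw\phi\phi'}{EA},\qquad h(0)=h(1)=1,\qquad \tilde w=wh^2 .
\label{h}
\end{equation}
Write $\psi=\psi_\lambda$ and set
\[
J=\frac{Dw(\phi\psi'-\phi'\psi)}{\lambda+E},\qquad
\Psi=\psi+\frac{\phi J}{A},\qquad \tilde\psi=\frac\Psi h .
\]
Then $J'=w\phi\psi$, so that
\[
\Psi'=\psi'+\frac{\phi'J}{A}+\frac{w\phi^2}{A}\Psi,\qquad
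h'=-\frac{Dw\phi'^2}{EA}+\frac{w\phi^2}{A}h .
\]
Forming $w(h\Psi'-h'\Psi)$ and using Eqn.~(\ref{h}), we obtain
\begin{equation}
\tilde w\tilde\psi'=w\psi'-\frac{\lambda\,w\phi'J}{EA}.
\label{key}
\end{equation}
One more differentiation gives
\[
D(\tilde w\tilde\psi')'=\lambda w\Psi\Big(1-\frac{Dw\phi\phi'}{EA}\Big)
=\lambda\tilde w\tilde\psi .
\]
In S3 we check the stated behavior of $f_\epsilon$ at $-\infty$, and that
$\tilde\psi\in L^2(\tilde w\,dx)$. Since $\phi$ vanishes at threshold and at
reset, $\tilde\psi(1)=1$ and $\tilde\psi(0)=\psi(0)$. Thus $\tilde\psi$ is the
first passage transform of the twin, and $\tilde P=P$. This proves (a).

For (b), consider first the leaky network. The derivative $\psi_\lambda'$ is
bounded by Eqn.~(\ref{flux}) and solves $L\psi'=(\lambda+1)\psi'$, so
$\psi_\lambda'=\psi_\lambda'(1)\psi_{\lambda+1}$. The stationary form of
Eqn.~(\ref{test}) then turns Eqn.~(\ref{chi}) into the known response
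\cite{bh,lsg}
\[
\chi(\lambda)=\frac{r\,\psi_\lambda'(1)}{\lambda+1}\,
\frac{1-P(\lambda+1)}{1-P(\lambda)} .
\]
For $\lambda\ne0$ we have $\psi_\lambda'(1)\ne0$, since otherwise $\psi_\lambda$
would be constant. With Eqn.~(\ref{wkb}) this shows that, in $\re\lambda\ge0$,
\begin{equation}
\chi\ \text{has no zero},\qquad
\chi\sim r/\sqrt{D\lambda}\quad\text{as }|\lambda|\to\infty.
\label{minphase}
\end{equation}
Outside a large half-disc, the argument of $\chi/(1+\lambda\tausone)$ is at most
$3\pi/4+o(1)$ in modulus, so this function takes no negative value there. Inside
the half-disc it is bounded away from zero. It therefore never equals $1/g$ when
$g$ is sufficiently negative, and the leaky network is stable.

For the twin, Eqns.~(\ref{rho}), (\ref{chi}) and (\ref{key}) give
\begin{equation}
(1-P)\,\tilde\chi_\epsilon=\frac rD\int_{-\infty}^1
\tilde S\,\Big[w\psi'-\frac{\lambda\,w\phi'J}{EA}\Big]dx .
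\label{chitwin}
\end{equation}
We let $\epsilon\to0$, and a subscript $0$ denotes the value at $\epsilon=0$. On
$[0,1]$ put $t=1-x$. Because $\phi'(1)\neq0$, the functions $A$ and $B$ are
comparable to $\epsilon+t^3$ and $\epsilon+t$, uniformly for
$0\le\epsilon\le1$. With $C$ denoting constants independent of $\epsilon$,
\[
\tilde S\le C\int_0^t\frac{(\epsilon+y^3)^2}{(\epsilon+y)^2}\,dy
\le C(\epsilon+t^5)\le CA .
\]
The integrand of Eqn.~(\ref{chitwin}) is thus bounded on $[0,1]$, uniformly in
$\epsilon$ and locally uniformly in $\lambda$. For $x\le0$ we use
Eqn.~(\ref{flux}) for the twin, the bound $|\tilde\psi|\le|P|$, and the fact
that $h$ lies between $1$ and $h_0$. They bound the integrand by
\begin{equation}
C\,|\lambda P(\lambda)|\int_{-\infty}^x w\max(1,h_0)^2 .
\label{tailbound}
\end{equation}
This is integrable over $x\le0$, because $h_0=O(x^2)$ by S3. By dominated
convergence and Vitali's theorem, $\tilde\chi_\epsilon$ converges locally
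uniformly in $\re\lambda>0$ to the function $\tilde\chi_0$ defined by
Eqn.~(\ref{chitwin}) at $\epsilon=0$.

Next we find $\tilde\chi_0$ for large $|\lambda|$. By Eqn.~(\ref{tailbound}),
the contribution of $x<0$ is exponentially small. On $[0,1]$, with
$\alpha=-\phi'(1)$ and up to factors $1+O(t)$,
\[
A_0=\frac{w(1)\alpha^2t^3}{3},\qquad B_0=\frac{Dw(1)\alpha^2t}{E},\qquad
\tilde S_0=\frac{E^2t^5}{45D^2w(1)} .
\]
By Eqn.~(\ref{wkb}), the first term in Eqn.~(\ref{chitwin}) contributes
$O(|k|^{-5})$. The second term of the integrand is
\[
\frac{\lambda}{\lambda+E}\,\frac{Et^2}{15D}\,e^{-kt}
\big[1+kt+O(t+|k|t^2)\big].
\]
Since $\int_0^\infty t^2(1+kt)e^{-kt}dt=8/k^3$, we find
\begin{equation}
\tilde\chi_0(\lambda)=c\,\lambda^{-3/2}+O(|\lambda|^{-2}),\qquad
c=\frac{8rE}{15\sqrt D}.
\label{lag}
\end{equation}
At high frequency the limiting twin lags the input by $135^\circ$, whereas the
leaky oscillator lags by $45^\circ$. Put $\lambda=\Lambda\zeta$ with
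$\Lambda=(|g|c/\tausone)^{2/5}$. As $g\to-\infty$,
\[
\frac{1+\lambda\tausone-g\tilde\chi_0(\lambda)}{\Lambda\tausone}
\longrightarrow\zeta+\zeta^{-3/2}
\]
locally uniformly in $\re\zeta>0$. The limit vanishes at
$\zeta=e^{\pm2\pi i/5}$, and these points lie in the right half-plane. By
Hurwitz's theorem, $g\tilde\chi_0=1+\lambda\tausone$ has a non-real root with
$\re\lambda>0$ for every sufficiently negative $g$. For each such $g$, a second
application of Hurwitz's theorem gives the same for $\tilde\chi_\epsilon$ with
small $\epsilon$. Persistence under small $u$, $\taustwo$ and $\taud$ is shown
in S4. This completes the proof of Theorem 1.

The mechanism can be read off Eqn.~(\ref{twin}). For small $\epsilon$ the twin
has a deep and narrow potential well just below threshold. Time spent in it
counts toward the inter-event interval, and the rest of the drift compensates
for it exactly. However, the escape from so narrow a well hardly depends on the
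input, so in a network the well acts like an additional synaptic filter.

The twins were tuned to one input. We now show that \textit{an interval of
constant inputs} leaves no such freedom. Let $M\subset\mathbb R$ be any bounded
infinite set, for instance an arbitrarily short interval.

\begin{theorem}
Let $f_1$ and $f_2$ be confining drifts.

(a) Suppose that both are admissible, and that with noise strengths $\sigma_1$
and $\sigma_2$ they have the same inter-event density for every $\mu\in M$. Then
$\sigma_1=\sigma_2$ and $f_1=f_2$.

(b) Suppose that on some half-line $(-\infty,x_0]$ they coincide, or are both
affine. If at one common noise strength they have the same rate for every
$\mu\in M$, then $f_1=f_2$.

(c) If they have the same rate on a non-empty open set of pairs $(\mu,\sigma)$,
then $f_1=f_2$.
\end{theorem}

In each case the stationary data fix the voltage equation. They therefore fix
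the time-dependent density $\Pr(t|t')$ of Ref.~\cite{fv}, the eigenvalue
equation (\ref{eig}) for all coupling parameters, and the nonlinear dynamics
beyond any bifurcation.

We begin with (b), to which the other parts reduce. Let $U'=f$ and $v=e^{U/D}$.
Normalizing Eqn.~(\ref{rho}) gives the classical formula for the mean interval
\cite{ds} in the form
\begin{equation}
\frac1r=\frac1D\int_0^\infty e^{-\mu\xi/D}K(\xi)\,d\xi,\qquad
K(\xi)=\int_0^1\frac{v(y-\xi)}{v(y)}\,dy .
\label{siegert}
\end{equation}
As $f$ is confining, $v$ decays faster than every exponential at $-\infty$, and
$1/r$ is entire in $\mu$. Equality of the rates on $M$ therefore implies
$K_1=K_2$. If $f=f_*-\kappa x$ on a half-line, then $\kappa>0$ and
\[
D\log K(\xi)=-\kappa\xi^2/2+(\kappa-f_*)\xi+O(\log\xi),\qquad\xi\to\infty .
\]
So $K$ determines $\kappa$ and $f_*$, and the affine case reduces to the case of
coinciding tails.

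In that case take $x_0\le0$, and choose the constants in $U_1,U_2$ so that
$v_1=v_2=v$ on $(-\infty,x_0]$. Let $\Delta=1/v_1-1/v_2$ on $[0,1]$. Then
$\int_0^1\Delta(y)v(y-\xi)\,dy=0$ for $\xi\ge1-x_0$. Consider the entire
functions
\[
\hat\Delta(z)=\int_0^1\Delta(y)e^{-zy}dy,\qquad
V(z)=\int_{-\infty}^{x_0}v(x)e^{zx}dx .
\]
Their product is the Laplace transform of a function of $\xi=y-x$ supported in
$[-x_0,1-x_0]$, so it has exponential type. By Lindel\"of's theorem, a quotient
of two functions of exponential type is of exponential type if it is entire
\cite{levin}. If $\Delta\not\equiv0$, then $V$ would be of exponential type.
This is impossible, since $V(-z)\ge e^{zX}\int_{-\infty}^{-X}v$ for all $z>0$
and all $X>-x_0$. Hence $v_1=v_2$ on $[0,1]$.

The difference $v_1-v_2$, extended by zero, is now supported in $[x_0,0]$, and
\[
\int_0^1\frac{(v_1-v_2)(y-\xi)}{v_1(y)}\,dy=0
\]
for all real $\xi$. For $\xi>0$ this is $K_1=K_2$, and for $\xi\le0$ it is
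trivial. Taking Laplace transforms, a product of two entire functions vanishes,
and the transform of $1/v_1$ on $[0,1]$ is not identically zero. So $v_1=v_2$,
which proves (b).

For (c), Eqn.~(\ref{siegert}) gives $K_1(\xi)=K_2(\xi)$ for all $\xi>0$ and an
interval of $D$. As a function of $1/D$, $K(\xi)$ is the Laplace transform of
the law of $U(y)-U(y-\xi)$, with $y$ uniform on $[0,1]$. For large $\xi$ this
function of $y$ is strictly decreasing, so its law determines it. Thus
$(U_1-U_2)(-\xi)=(U_1-U_2)(0)$ for all large $\xi$. The tails coincide, and (b)
applies.

For (a) we recover the tail from the \textit{zeros of the Laplace transform} of
the density. By Eqn.~(\ref{wkb}), $-\log P=\sqrt{\lambda/D}+O(1)$ as
$\lambda\to+\infty$, so $\sigma_1=\sigma_2$. The moments obey \cite{ds}
\[
\langle T^j\rangle_x=\frac jD\int_x^1dy\int_{-\infty}^y dz\,
e^{-\mu(y-z)/D}\,\frac{v(z)}{v(y)}\,\langle T^{j-1}\rangle_z .
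\]
On iterating, $\langle T^j\rangle_0$ becomes the Laplace transform in $\mu$ of a
positive measure. By S1, $T$ has an exponential moment for each real $\mu$. The
moments are therefore entire in $\mu$, and they determine the density. It
follows that the two densities agree for \textit{all} real $\mu$.

Let $z_l(\mu)$ and $d_j(\mu)$, with $l,j\ge1$, be the Dirichlet eigenvalues of
$-L$ on $(-\infty,0]$ and on $[0,1]$. In the variable $q=\sqrt w\,\psi$, the
quadratic form of $-L$ is
\[
Q_\mu[q]=D\int\Big(q'-\frac{bq}{2D}\Big)^2dx .
\]
For a test function $q$ we have $\int(q'-bq/2D)q=-\int bq^2/2D$. The
Cauchy-Schwarz inequality then gives
\begin{equation}
Q_\mu[q]\ge\frac{\beta^2}{4D}\int q^2
\quad\text{if $q$ is supported in an interval where }|b|\ge\beta>0 .
\label{lower}
\end{equation}
We show in S1 that both spectra are discrete and real-analytic in $\mu$, and
that $P$ continues meromorphically as $\psi(0)/\psi(1)$, where $\psi$ is the
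solution that is square integrable at $-\infty$. Every zero of $P$ is therefore
one of the $-z_l$. Conversely, $-z_l$ is a zero of $P$ whenever $\psi(1)\ne0$
there, that is, whenever $z_l$ is not one of the $d_j$.

We must exclude that $z_l(\mu)=d_j(\mu)$ identically in $\mu$. Let $f$ be
non-increasing on $(-\infty,x_0]$, with $x_0\le0$. Let $\ell_m$ be the length of
the interval $I_m=\{x\le x_0:2^m\le f(x)\le2^{m+1}\}$. These intervals cover a
half-line, so $\sum_{m\ge1}\ell_m=\infty$, and $2^m\ell_m\to\infty$ along a
subsequence. At $\mu_m=-3\cdot2^{m-1}$ we have $|b|\le|\mu_m|/3$ on $I_m$.
Testing $Q$ on the span of the first $l$ sine functions of $I_m$ gives, along
the subsequence,
\[
z_l(\mu_m)\le D\Big(\frac{l\pi}{\ell_m}+\frac{|\mu_m|}{6D}\Big)^2
=\Big[\frac19+o(1)\Big]\frac{\mu_m^2}{4D}.
\]
On the other hand, Eqn.~(\ref{lower}) gives
$d_j(\mu_m)\ge[1-o(1)]\mu_m^2/4D$. So each analytic function $z_l-d_j$ has at
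most countably many zeros. Outside a countable set of inputs, the zeros of $P$
are then exactly the $-z_l$, for both oscillators. By continuity, the two
oscillators have the same $z_l(\mu)$ for all $l$ and $\mu$.

Now fix $\theta\in\mathbb R$, and let $\mathcal N(\mu,\theta)$ be the number of
$z_l$ below $\mu^2/4D+\mu\theta/2D$. It is the number of negative eigenvalues of
the form
\[
Q_0[q]+\frac{\mu}{2D}\int_{-\infty}^0(f-\theta)q^2 .
\]
Choose $X$ such that $f>\theta$ on $(-\infty,-X]$, where the integrand is then
non-negative. By Dirichlet-Neumann bracketing, $\mathcal N$ differs by at most
one from the count for the regular Dirichlet problem on $[-X,0]$. Weyl's law for
that problem \cite{rs} gives
\begin{equation}
\lim_{\mu\to+\infty}\frac{\mathcal N(\mu,\theta)}{\sqrt\mu}
=\frac{1}{\sqrt2\,\pi D}\int_{-\infty}^0(\theta-f)_+^{1/2}\,dx
=\frac{1}{2\sqrt2\,\pi D}\int_{-\infty}^\theta
\frac{F(\theta')\,d\theta'}{\sqrt{\theta-\theta'}},
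\end{equation}
where $F(\theta)$ is the length of $\{x<0:f(x)<\theta\}$. The Abel transform is
injective and $F$ is left-continuous, so $F_1=F_2$. For an admissible drift and
large $\theta$, this set is the interval $(-F(\theta),0)$. Hence $f_1$ and $f_2$
coincide on a half-line, and (b) completes the proof of Theorem 2.

Every step of this reconstruction drew on voltages below the reset. To see that
this is no artifact of the proof, place a \textit{reflecting barrier} at $x=0$,
so that $f$ is defined on $[0,1]$ only. Eqns.~(\ref{rho})--(\ref{eig}) remain
valid on $[0,1]$, with $\psi_\lambda'(0)=0$.

\begin{theorem}
With a reflecting barrier at the reset, the drifts $f(x)$ and $f(1-x)$ have the
same inter-event density for all $\mu$ and $\sigma$. Let $\mu>1$, let $\sigma$
be sufficiently small, and let the couplings be simple. Then for all
sufficiently negative $g$, the asynchronous state is stable for $f=-x$ and has
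an oscillatory instability for its mirror image $f=x-1$.
\end{theorem}

The first statement is a form of Siegmund's duality \cite{siegmund}, and it can
be seen directly. Let $LY=\lambda Y$ with $Y(0)=1$ and $Y'(0)=0$, so that
$P=1/Y(1)$. Picard iteration gives
\[
Y(1)=\sum_{m\ge0}\Big(\frac\lambda D\Big)^m
\int_{0<x_1<y_1<\dots<x_m<y_m<1}\ \prod_{i=1}^m
\exp\Big(-\frac1D\int_{x_i}^{y_i}b\Big)\,dx_i\,dy_i .
\]
Reflecting all integration points about $1/2$ shows that each term is unchanged
when $b(x)$ is replaced by $b(1-x)$.

For the second statement write $b'=-\kappa$, with $\kappa=1$ for the leaky drift
and $\kappa=-1$ for its mirror image. Let $Z_s$ solve $LZ_s=sZ_s$ with
$Z_s(0)=0$ and $DZ_s'(0)=1$. Differentiating $LY=\lambda Y$ shows that
$Y'=\lambda Z_s$ with $s=\lambda+\kappa$. Integration by parts, with
$b\rho-D\rho'=r$, gives $s\int\rho Z_s=rZ_s(1)-\rho(0)$. In particular
$\rho(0)=rZ_0(1)$. The function $Z_s(1)$ is entire of order $1/2$ in $s$, with
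simple zeros at the $-d_j$. Hadamard's theorem and Eqn.~(\ref{chi}) therefore
give
\begin{equation}
\chi(\lambda)=\frac{rY'(1)-\lambda\rho(0)}{s\,[Y(1)-1]}
=\frac{\lambda\rho(0)}{Y(1)-1}\,\frac{\Pi(s)-1}{s},\qquad
\Pi(s)=\prod_j\Big(1+\frac{s}{d_j}\Big).
\label{mirror}
\end{equation}
For $\kappa=1$ and $\re\lambda\ge0$ we have $\re s\ge1$, so $|\Pi(s)|>1$ and
$\chi$ has no zero. Eqn.~(\ref{wkb}) holds at $x=1$ and $P$ is exponentially
small (S2), so $\chi\sim r/\sqrt{D\lambda}$. Thus Eqn.~(\ref{minphase}) holds,
and stability under strong inhibition follows as before.

For $\kappa=-1$ we have $b\ge\mu-1>0$. Let $D\to0$. By Eqn.~(\ref{lower}),
$d_1\to\infty$. The trace of the Dirichlet Green's function is
\[
\sum_j\frac1{d_j}=\int_0^1\frac{wS}{D}\Big[1-\frac{S(x)}{S(0)}\Big]dx
\longrightarrow T_0=\int_0^1\frac{dx}{b}=\log\frac{\mu}{\mu-1}.
\]
Here we used that $wS/D\le1/(\mu-1)$, and that $wS/D\to1/b$ and $S(x)/S(0)\to0$
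for $0<x<1$. Hence $\Pi(s)\to e^{sT_0}$ locally uniformly. For small $D$,
Hurwitz's theorem gives a zero of $\Pi-1$ near $2\pi i/T_0$, and so a zero of
$\chi$ near $\lambda=1+2\pi i/T_0$. As $g\to-\infty$, a root of
$\chi=(1+\lambda\tausone)/g$ converges to this zero. This proves Theorem 3.

To summarize, the inter-event density of the asynchronous state does not
determine its stability, even when the mean input and the noise are known. For
admissible drifts, the densities at neighboring constant inputs do, so that no
time-dependent stimulus is needed in principle. With a barrier at the reset, the
stationary trains cannot tell whether an oscillator slows down or speeds up on
its way to threshold, a distinction long known to matter for pulse-coupled
synchrony \cite{ms}. Our examples use inhibition, which excludes the simple
explanation that two oscillators differ in static gain and one of them runs
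away. We have not constructed examples for the excitatory, depression-driven
bifurcation of Ref.~\cite{fv}, although Theorem 2 covers that regime. Theorem 2
concerns exact data and uses analytic continuation, so it gives no error bound
for finite recordings. Whether a finite number of inputs, perhaps two, already
determines an admissible drift remains open.

\medskip
\begin{center}\textbf{Supplementary material}\end{center}

\textit{S1. Spectral facts.} Let $f$ be confining, so that $w$ is integrable.
The function $H(x)=\int_x^0dy/w$ solves $LH=0$ and diverges at $-\infty$. Since
$\int_{-\infty}^{-1}dx/(wH^2)=1/H(-1)$ is finite, the Cauchy-Schwarz inequality
forces $\int_{-\infty}^{-1}wH^2=\infty$. So $-\infty$ is in the limit-point
case: for each $\lambda$, at most one solution up to a factor is in
$L^2(w\,dx)$. For $\re\lambda\ge0$ it is the bounded solution $\psi_\lambda$
\cite{ds}. The two sides of Eqn.~(\ref{flux}) differ by a constant, and a
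non-zero constant would make $\psi_\lambda$ unbounded.

By Eqn.~(\ref{lower}), the bottom of the Dirichlet spectrum on $(-\infty,-X]$
tends to infinity with $X$, so there is no essential spectrum. Weyl's theory
\cite{teschl} then provides a non-trivial square integrable solution for every
complex $\lambda$, which can be chosen locally analytic in $\lambda$. This
continues $P=\psi(0)/\psi(1)$ meromorphically. At $\lambda=0$ the solution is
constant, so $P$ is analytic there and $T$ has an exponential moment. Finally,
\[
Q_\mu[q]=Q_0[q]-\mu\int\Big(q'-\frac{fq}{2D}\Big)q+\frac{\mu^2}{4D}\int q^2 ,
\]
and the middle term is $Q_0$-bounded with relative bound zero. The operators
form an analytic family of type (B) \cite{kato}. Their eigenvalues are simple,
hence real-analytic in $\mu$.

\textit{S2. Large $\lambda$.} Integration by parts and Eqn.~(\ref{flux}) give
\begin{equation}
Dw\psi'\bar\psi=\int_{-\infty}^x w\big(D|\psi'|^2+\lambda|\psi|^2\big).
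\label{energy}
\end{equation}
Both $1/k$ and $\lambda/k$ have positive real part, so $\psi\neq0$ and
$\re(\psi'/k\psi)>0$. On $[-1,1]$ there are Liouville-Green solutions
$y_\pm=w^{-1/2}e^{\pm kx}[1+O(1/k)]$ with $y_\pm'/y_\pm=\pm k+O(1)$
\cite{olver}. Write $\psi=c_+y_++c_-y_-$. The sign condition at $x=-1$ shows
that $c_-y_-/c_+y_+$ is bounded there, and hence $O(e^{-2\re k})$ on $[0,1]$.
This gives the first part of Eqn.~(\ref{wkb}), and the second follows by
integration. With a barrier, the condition $\psi'(0)=0$ bounds the same ratio at
$x=0$. Then $\psi'(1)=k+O(1)$ and $P=O(e^{-\re k})$.

\textit{S3. The tail of the twin.} Put $y=\mu-x\to+\infty$. The equation for
$\phi$ is Hermite's equation. Up to a non-zero factor, $\phi$ is asymptotic
either to $y^E$ or to $w^{-1}y^{-E-1}$, in each case times a series in $1/y$
that may be differentiated termwise \cite{olver}. Let $\epsilon\ge0$. In the
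first case $A$ and $B$ tend to positive limits, and their derivatives decay
faster than any power. In the second case, integration by parts gives
differentiable expansions for $A$ and $B$, with $A\sim Dw\phi^2/y$ and
$h\sim y^2/DE$. In both cases
\[
h=O(y^2),\quad \frac{h'}h=O(y^{-1}),\quad \Big(\frac{h'}h\Big)'=O(y^{-2}),\quad
\frac{w\phi^2}{A}=O(y),\quad \frac{w\phi\phi'}{A}=O(y^2).
\]
Thus $f_\epsilon=-x+O(1/|x|)$ and $f_\epsilon'\to-1$, so $f_\epsilon$ is
admissible for $\epsilon>0$. Since $\psi$ and $\psi'$ are bounded,
$\Psi=O(y^2)$, and $\int\tilde w|\tilde\psi|^2=\int w|\Psi|^2$ is finite.

\textit{S4. Rise time, delay and weak depression.} Fix a confining drift and
$\mu$, $\sigma$, $a$. Since $\rho\le Cw$, the real part of Eqn.~(\ref{energy})
at $x=1$, together with Eqn.~(\ref{wkb}), gives
$\int\rho|\psi_\lambda'|^2\le C(1+|\lambda|)^{1/2}$ in $\re\lambda\ge0$. Recall
that $n\le\rho$ and $\int n\le ur/a$, and note that the denominator of
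Eqn.~(\ref{chiR}) has modulus at least $1-P(a)$. The Cauchy-Schwarz inequality
then gives
\[
|\chi|\le C(1+|\lambda|)^{1/4},\qquad
|\chi_R-\chi|\le C\sqrt u\,(1+|\lambda|)^{1/4}.
\]
Consequently, as $(u,\taustwo,\taud)\to0$,
\[
1-\frac{g\chi_R\,e^{-\lambda\taud}}{(1+\lambda\tausone)(1+\lambda\taustwo)}
\longrightarrow1-\frac{g\chi}{1+\lambda\tausone}
\]
uniformly in $\re\lambda\ge0$. The limit tends to $1$ at infinity. If it has no
zero, it is bounded away from zero, and stability persists. If it has a non-real
zero with $\re\lambda>0$, that zero persists by Hurwitz's theorem.

\end{document}
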